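\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithmic,algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}
\newcommand{\bF}{\mathbf F}
\newcommand{\wht}{\widehat}

\begin{document}

\title{Signed Likelihood Scores for Sparse Change-Point Detection in General Distribution Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how long the segments around a change-point must be for it to be detectable, when only a few of many data streams change and the baseline distributions are unknown. Hu, Huang, Chen and Chan found the exact asymptotic constant for normal and Poisson means, in two ranges of sparsity, when the logarithm of the stream length is a fractional power of the number of streams. We find the constant for general families of distributions, including multi-parameter exponential families, heavy-tailed location families and the family of all distributions on $\mathbb R^p$. It is given by one formula, involving R\'enyi divergences of orders between 1 and 2 from a least favorable baseline. The formula holds throughout the sparse range, with no relation imposed between the number of streams and their length. It is attained by an algorithm that does not know the sparsity, the segment length or the changes. The algorithm rests on a score that combines conservative local evidence with a sign computed from held-out observations.
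\end{abstract}

\section{Introduction}

Suppose that $N$ sequences of length $T$ are observed, and that at an unknown time $V$ of them change distribution. There may be other change-points, and the distributions of the sequences are not known in advance. We ask how many observations $h$ must separate the change-point from its neighbors for detection to be possible, and whether one algorithm succeeds whenever it is.

Much is known for normal data. Ingster \cite{Ing97} and Donoho and Jin \cite{DJ04} found the detection boundary of a sparse mixture. Chan and Walther \cite{CW15} extended it to aligned signals on long sequences with a known baseline, and Chan and Chen \cite{CC17} to segmentation. For a single change-point Liu, Gao and Samworth \cite{LGS21} found the minimax order, and Xiang and Gao \cite{XG24} found sharp boundaries under particular calibrations of $N$, $T$ and $V$. For multiple change-points Pilliat, Carpentier and Verzelen \cite{PCV23} found the minimax order for all $N$, $T$ and $V$, without constants. Beyond the normal model, Cai and Wu \cite{CW14} and Kotekal \cite{Kot22} gave boundaries for general sparse mixtures. In their setting the null distribution is known and there is no search over time.

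The closest work is that of Hu, Huang, Chen and Chan \cite{HHCC}. They assume $\log T\sim N^\zeta$ with $0<\zeta<1$, and either $V=o(\log T/\log N)$ or $V\sim N^{1-\beta}$ with $\frac{1-\zeta}2<\beta<1-\zeta$. Their Theorems 2--5 give the smallest $h$, with its constant, for normal and for Poisson means, and show that their sparse likelihood algorithm attains it. The two families need separate calculations and have different constants.

We show that with $L=\log(T/h)$, the smallest $h$ is asymptotically
\begin{equation}\label{hstar}
h_*=\sup_{1<\omega\le2}\frac{\log(N/V)+L/V-(\omega-1)^{-1}\log^+(V/L)}{R_\omega}.
\end{equation}
Here $R_\omega$ is the least value of $D_\omega(F\|Q)+D_\omega(G\|Q)$, where $D_\omega$ is R\'enyi divergence, $(F,G)$ ranges over the changes to be detected and $Q$ ranges over the possible baselines. This improves on \cite{HHCC} in three ways.
\begin{enumerate}
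\item The family of distributions is general, subject to compactness and continuity conditions. It can be fully nonparametric, and the sequences can have different baselines and different changes.
\item The only growth conditions are $L\to\infty$ and $V=o(\sqrt{NL})$. For changes of fixed size the second cannot be relaxed, because when $V\gtrsim\sqrt{NL}$ every $h\to\infty$ suffices.
\item Below the boundary the sum of the error probabilities of the best algorithm tends to 1. In \cite{HHCC} it is shown not to tend to 0.
\end{enumerate}
Every boundary in Theorems 2--5 of \cite{HHCC} is a special case of (\ref{hstar}).

The main difficulty is attaining the boundary. In the moderately sparse range the changes add only slightly to the number of small p-values expected by chance. The p-values must then be very nearly exact, and must not become stochastically larger on sequences with weak changes. For a general family the available tests are conservative. We resolve this with a new score, in which the size of the evidence comes from a conservative test and the centering comes from a held-out sign. The score is modeled on that of \cite{HHCC}. As in that paper we scan an approximating set of windows, cf.\ Walther \cite{Wal10}, with a scale penalty, cf.\ D\"umbgen and Spokoiny \cite{DS01}.

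Section 2 defines the score and bounds its tails. Section 3 describes the algorithm. Section 4 states the optimality theorems and evaluates the boundary in examples. The proofs are in the appendices.

\subsection{Notations}

Limits are as $T\to\infty$, with $N$, $V$ and $h$ positive integers that may depend on $T$ and $V\le N$. The symbols $o$, $O$, $o_p$, $O_p$, $\sim$ and $\gtrsim$ have their usual meanings. Put $\log^+x=\max(\log x,0)$, and write $\Phi$ for the standard normal distribution function.

For $\omega>1$ let $D_\omega(F\|Q)=\frac1{\omega-1}\log\int(dF/dQ)^\omega dQ$, and let $D_1=D$ be the Kullback--Leibler divergence. Both are infinite unless $F\ll Q$. We use the following facts from van Erven and Harremo\"es \cite[Theorems 3, 7, 19 and 31]{EH14}. The divergence is nondecreasing in $\omega$, and is right-continuous at $\omega$ if it is finite at some larger order. On a Polish space it is weakly lower semicontinuous in $(F,Q)$. Pinsker's inequality states that $D(F\|Q)\ge2\sup_A|F(A)-Q(A)|^2$. By Fatou's lemma $D_\omega$ is left-continuous in $\omega>1$. Hence it is jointly lower semicontinuous in $(\omega,F,Q)$ for $\omega\ge1$.

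\section{Signed likelihood scores}

Suppose that sequence $n$ supplies two statistics, the evidence $W^n\in[0,\infty]$ and the sign $B^n\in[-1,1]$. Under the null hypothesis we require $EB^n=0$ and $EW^n\le1$. Thus $W^n$ is an e-value, cf.\ Vovk and Wang \cite{VW21}, and it may be very conservative. For $\lambda>0$ define the signed likelihood score
\begin{equation}\label{score}
\ell=\sum_{n=1}^N\log\big(1+B^n\sqrt{u^n}+u^n\big),\qquad u^n=\lambda W^n/N.
\end{equation}
The argument of each logarithm is at least $\frac34\max(1,u^n)$. We set $\ell=\infty$ if some $W^n=\infty$.

The terms $u^n$ and $\sqrt{u^n}$ play the roles of the functions $f_1$ and $f_2$ in \cite{HHCC}. Those functions are centered by subtracting their integrals, which relies on uniform p-values. In (\ref{score}) the square root is centered by $B^n$. The term $u^n$ is left uncentered, and it offsets the loss from the concavity of the logarithm.

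\begin{thm}\label{thm1}
Let $W^1,\ldots,W^N,B^1,\ldots,B^N$ be independent.

{\rm (a)} If $EW^n\le1$ and $EB^n=0$ for all $n$, then $P(\ell\ge\lambda+x)\le e^{-x}$ for all $x$.

{\rm (b)} If $EB^n\ge0$ for all $n$, then for all $x>0$,
$$P\big(\ell\le\tfrac14\Psi-x\big)\le\frac4x,\quad\mbox{where }\Psi=\sum_{n=1}^N(EB^n)\,E\min(1,\sqrt{u^n}).$$
The same holds when the sums defining $\ell$ and $\Psi$ are restricted to a subset of the sequences.
\end{thm}

Part (b) assumes nothing about the distributions of the $W^n$. So sequences about which we know only that $EB^n\ge0$ cannot hide a signal in the others.

\section{Change-point detection}

Let $\cF$ be a family of distributions and let
$$X_t^n\sim_{\rm indep.}F_t^n\in\cF,\qquad1\le t\le T,\ 1\le n\le N.$$
We call $t$ a change-point if $F_t^n\ne F_{t+1}^n$ for some $n$.

For positive integers $j$ and $i\le j\log T$, let $d=d_{ij}=\lceil Te^{-i/j}\rceil$. Divide time into blocks $(0,d],(d,2d],\ldots$, discarding an incomplete last block. A \emph{window of type $(i,j)$} is a run of $2j+5$ consecutive blocks, which we number $-(j+2),\ldots,j+2$. There are at most $e^{i/j}$ such windows.

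Block 0 is left unused. Blocks $-j,\ldots,-1$ form the left sample and blocks $1,\ldots,j$ the right sample, each of size $w=jd$. These samples give $W^n$. The two blocks $\pm(j+1)$ give a vector $\xi_1^n$ of norm at most 1, which changes sign when the blocks are swapped. The blocks $\pm(j+2)$ give $\xi_2^n$ by the same rule. Let $B^n=\langle\xi_1^n,\xi_2^n\rangle$. If sequence $n$ is i.i.d.\ on the negative blocks and i.i.d.\ on the positive blocks, then
\begin{equation}\label{EB}
EB^n=\|E\xi_1^n\|^2\ge0,
\end{equation}
and $EB^n=0$ when the two distributions agree. This device underlies the linear-time two-sample statistic of Gretton et al.\ \cite{GBRSS}.

We now define $W$ and $\xi$ in three models, dropping the superscript $n$. In each of them $W$ is independent of $B$, and $EW\le1$ when the sequence is i.i.d.

\medskip
{\bf Normal model} (unit variance). Let $Y_1$ and $Y_2$ be the sums of the left and right samples, let $Z=(Y_2-Y_1)/\sqrt{2w}$, and let
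$$W=\sqrt{2/\pi}\,\frac{e^{Z^2/2}}{1+Z^2}.$$
Then $EW=1$ for $Z$ standard normal. Let $\xi\in\{-1,0,1\}$ be the sign of the difference of the two block sums.

\medskip
{\bf Poisson model}. Use the same $\xi$. With $Y=Y_1+Y_2$, let
$$W=2^Y\Big/\Big[(Y+1)\binom Y{Y_1}\Big].$$
Without a change $Y_1$ is Binomial$(Y,\frac12)$ given $Y$, so $EW=1$.

\medskip
{\bf General model}. Let the sample space $\cX$ be a compact metric space. For data in $\mathbb R^p$ we take the one-point compactification. Partition $\cX$ into $k=k_j$ Borel cells of diameter at most $1/j$, and round each observation to a fixed point of its cell. Write $Q^{[j]}$ for the distribution of a rounded observation from $Q$. Let $\xi\in\mathbb R^k$ be the difference of the empirical distributions of the two rounded blocks, divided by $\sqrt2$.

Take a reference sample of $m=\min(w^2,T-(2j+5)d)$ observations of the same sequence, at fixed times outside the window. Let $\wht F$, $\wht G$ and $\wht H$ be the empirical distributions of the rounded left, right and reference samples. Define $W=e^S/(w+1)^{4k}$, where
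\begin{equation}\label{S}
S=\inf_{Q\in\cF}\big[wD(\wht F\|Q^{[j]})+wD(\wht G\|Q^{[j]})+mD(\wht H\|Q^{[j]})\big]
\end{equation}
and the last term is omitted if $m=0$.

A sample of size $w$ from $Q^{[j]}$ has at most $(w+1)^k$ possible empirical distributions, and each such distribution $F'$ occurs with probability at most $\exp(-wD(F'\|Q^{[j]}))$, see Cover and Thomas \cite[Section 11.1]{CT06}. Hence for an i.i.d.\ sequence $Ee^S\le(w+1)^{2k}(m+1)^k\le(w+1)^{4k}$.

Statistics like (\ref{S}) go back to Hoeffding \cite{Hoe65} and Gutman \cite{Gut89}. The purpose of the reference sample is to stop $Q$ from following the fluctuations of $\wht F$ and $\wht G$. The reference sample may itself contain change-points. When $\cF$ consists of all distributions, the infimum is attained at the pooled empirical distribution.

\medskip
For a window of type $(i,j)$, compute (\ref{score}) with $\lambda=i/j^2$ and define the penalized score
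$$\ell^{\rm pen}=\ell-\lambda-i/j-2\log(ij).$$
Fix any sequence $j_T\to\infty$.

\begin{algorithm}[H]
\caption{Signed likelihood scan}
\begin{algorithmic}
\STATE \textsc{input} critical value $c$
\STATE \textsc{for} $j\le j_T$, $i\le j\log T$ and each window of type $(i,j)$
\STATE \hspace{0.5cm} flag the window if $\ell^{\rm pen}\ge c$
\STATE \textsc{end for}
\STATE \textsc{output} the flagged windows, and declare a change if there is one
\end{algorithmic}
\end{algorithm}

\section{Optimal detection}

Let $\bF=(F_t^n)$, and let $\cC\subset\cF\times\cF$ be the set of changes to be detected. Let $\Omega_0$ be the set of $\bF$ with no change-point. Let $\Omega_1=\Omega_1(\cC,V,h)$ be the set of $\bF$ having a change-point $\tau\in[h,T-h]$ such that there is no other change-point in $(\tau-h,\tau+h)$, and
$$(F^n_\tau,F^n_{\tau+1})\in\cC\mbox{ for at least $V$ values of }n.$$
The other sequences may change at $\tau$ in any way. The risk of an algorithm is
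\begin{equation}\label{risk}
\sup_{\bF\in\Omega_0}P_{\bF}(\mbox{Type I error})+\sup_{\bF\in\Omega_1}P_{\bF}(\mbox{Type II error}).
\end{equation}
For $1\le\omega\le2$ define
\begin{equation}\label{R}
R_\omega=\inf_{(F,G)\in\cC}\ \inf_{Q\in\cF}\,[D_\omega(F\|Q)+D_\omega(G\|Q)].
\end{equation}
We work under any one of the following conditions, and use the statistics of the corresponding model.

\begin{itemize}
\item[(G)] $\cX$ is a compact metric space, $\cF$ and $\cC$ do not depend on $T$, and $\cC$ is weakly compact. The function $R_\omega$ is positive, finite and continuous on $[1,2]$, and is unchanged if $Q$ in (\ref{R}) ranges over the weak closure $\overline\cF$ of $\cF$.
\item[(N)] $\cF=\{{\rm N}(\mu,1):\mu\in\mathbb R\}$, and $\cC$ consists of the pairs whose means differ by at least $\Delta$. Here $\Delta>0$ is bounded and may depend on $T$.
\item[(P)] $\cF=\{{\rm Poisson}(\mu):\mu\ge\mu_0\}$, and $\cC$ consists of the pairs whose larger mean is at least $r$ times the smaller. Here $r>1$ is fixed, while $\mu_0>0$ is bounded and may depend on $T$.
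\end{itemize}

In all three cases $R_1$ is bounded, and $R_\omega/R_1$ is a continuous nondecreasing function that does not depend on $T$. For (N) and (P) this follows from (\ref{RN}) and (\ref{RP}) below. Let
$$L=\log(T/h),\qquad a=\log(N/V)+L/V,\qquad b=\log^+(V/L),$$
so that $h_*=\sup_{1<\omega\le2}(a-\frac b{\omega-1})/R_\omega$. Note that
\begin{equation}\label{ab}
h_*R_2\ge a-b\ge\log(NL/V^2).
\end{equation}

\begin{thm}\label{thm2}
Assume {\rm (G)}, {\rm (N)} or {\rm (P)}, and let $0<\epsilon<1$. If $L\to\infty$, $V=o(\sqrt{NL})$ and $h\le(1-\epsilon)h_*$, then the infimum of {\rm (\ref{risk})} over all algorithms tends to $1$.
\end{thm}

\begin{thm}\label{thm3}
Assume {\rm (G)}, {\rm (N)} or {\rm (P)}, and let $\epsilon>0$.

{\rm (a)} For all $N$ and $T$, the signed likelihood scan has Type I error probability at most $3e^{-c}$.

{\rm (b)} If $L\to\infty$, $hR_1\to\infty$, $h\ge(1+\epsilon)h_*$ and $c=o(L)$, then its Type II error probability tends to $0$ uniformly over $\Omega_1$. If also $c\to\infty$, then {\rm (\ref{risk})} tends to $0$.
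\end{thm}

When $V=o(\sqrt{NL})$, the condition $hR_1\to\infty$ follows from $h\ge h_*$ and (\ref{ab}), so the two theorems match. When $V\gtrsim\sqrt{NL}$, the quantities $a-b$ and $h_*R_1$ are bounded above, and Theorem \ref{thm3} gives detection whenever $hR_1\to\infty$. We do not study vanishing changes in this dense range any further.

The scores do not involve $\cC$, $V$ or $h$. With $c=\log(3/\alpha)$, one test of level $\alpha$ therefore attains the boundary for all of them. In the normal and Poisson models a score depends only on the data in its window. The proof of (a) then also shows that for any $\bF$, with probability at least $1-3e^{-c}$, every flagged window contains a change-point.

The boundary simplifies at the two ends of the sparse range. By the continuity of $R_\omega$,
\begin{equation}\label{ends}
h_*\sim a/R_1\ \mbox{ if }b=o(a),\qquad h_*\sim(a-b)/R_2\ \mbox{ if }a-b=o(b).
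\end{equation}
For example let $L\sim N^\zeta$ with $0<\zeta<1$. If $V\sim vL/\log N$ for a constant $v>0$, then $h_*\sim(1-\zeta+v^{-1})(\log N)/R_1$. This case lies between the two ranges of \cite{HHCC}. If $V\sim\sqrt{NL}/\log N$, then $h_*\sim2(\log\log N)/R_2$. The theorems also cover $T$ polynomial in $N$, $\log T\ge N$, and fixed $N$.

\subsection{General model}

\begin{prop}\label{prop1}
Let $\cX$ be the one-point compactification of $\mathbb R^p$, and let $\cC\subset\cF\times\cF$ be a nonempty weakly compact set of pairs with $F\ne G$. Then {\rm (G)} holds if $\cF$ is any of the following.

{\rm (a)} The family of all distributions on $\mathbb R^p$.

{\rm (b)} A full minimal natural exponential family on $\mathbb R^p$ with open parameter space, provided $R_2<\infty$.

{\rm (c)} The location family on $\mathbb R^p$ of a density whose logarithm is Lipschitz.
\end{prop}

Through their sufficient statistics, part (b) includes the multinomial family, the gamma family and the normal family with unknown mean and variance. Part (c) includes the Cauchy, Student, Laplace and logistic families. Finitely many data types can be combined by taking the disjoint union of their sample spaces. Then $R_\omega$ is the minimum over the types.

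In case (a), for a single pair $(F,G)$, the quantity $\frac12R_\omega$ is known as the Augustin information of the pair with equal weights, see Csisz\'ar \cite{Csi95}. In particular $\frac12R_1$ is the Jensen--Shannon divergence. For $V\le L$ the nonparametric boundary is thus
$$h_*=\frac{\log(N/V)+L/V}{D(F\|\frac{F+G}2)+D(G\|\frac{F+G}2)}.$$
Taking $Q=\frac{F+G}2$ gives $R_\omega\le2\log2$, with equality when $F$ and $G$ are mutually singular. So without a model, even the most drastic change has boundary $(a-b)/(2\log2)$.

\subsection{Normal model}

We have $D_\omega({\rm N}(\mu,1)\|{\rm N}(\nu,1))=\omega(\mu-\nu)^2/2$. The least favorable baseline is midway between the two means, and
\begin{equation}\label{RN}
R_\omega=\omega\Delta^2/4.
\end{equation}
Maximizing $\frac{a+b}\omega-\frac b{\omega-1}$ over $\omega$ gives
$$h_*=\frac4{\Delta^2}\times\begin{cases}(a-b)/2&\mbox{if }a\le3b,\\(\sqrt{a+b}-\sqrt b)^2&\mbox{if }a>3b.\end{cases}$$

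In Theorems 2 and 3 of \cite{HHCC} either $\Delta$ is fixed and $L\sim\log T$, or $\Delta=T^{-\eta}$ and $L\sim(1-2\eta)\log T$. For $V=o(\log T/\log N)$ we get $h_*\sim4L/(V\Delta^2)$. For $V\sim N^{1-\beta}$ we have $a\sim\beta\log N$ and $b\sim(1-\zeta-\beta)\log N$, which gives their constant $\rho_Z(\beta,\zeta)$.

\subsection{Poisson model}

For Poisson means $\mu$ and $\nu$ we have $(\omega-1)D_\omega=\mu^\omega\nu^{1-\omega}-\omega\mu+(\omega-1)\nu$. Let $g_r(\omega)=(\frac{1+r^\omega}2)^{1/\omega}$. For a change between $\mu$ and $r\mu$, the sum in (\ref{R}) is least at $\nu=\mu g_r(\omega)$, where it equals $\frac{\omega\mu}{\omega-1}[2g_r(\omega)-1-r]$. This increases with $\mu$ and $r$. Hence
\begin{equation}\label{RP}
R_\omega=\tfrac{\omega\mu_0}{\omega-1}[2g_r(\omega)-1-r],\qquad R_1=\mu_0\big[r\log\tfrac{2r}{r+1}+\log\tfrac2{r+1}\big].
\end{equation}

Let $L\sim N^\zeta$. For $V=o(L/\log N)$ we get $h_*\sim L/(VR_1)$ from (\ref{ends}). For $V\sim N^{1-\beta}$ with $\frac{1-\zeta}2<\beta<1-\zeta$,
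$$h_*\sim\frac{\log N}{\mu_0}\sup_{1<\omega\le2}\frac{\beta-\omega^{-1}(1-\zeta)}{2g_r(\omega)-1-r}.$$
These are the boundaries in Theorems 4 and 5 of \cite{HHCC}. The auxiliary parameter $\omega$ of that paper is therefore the order of a R\'enyi divergence.

\appendix

\section{Proof of Theorem \ref{thm1}}

(a) By independence $Ee^\ell\le(1+\lambda/N)^N\le e^\lambda$. Apply Markov's inequality.

\medskip
(b) Let
$$\psi(u)=\tfrac12\log\frac{1+\sqrt u+u}{1-\sqrt u+u}=\operatorname{artanh}\frac{\sqrt u}{1+u},\qquad\psi(\infty)=0.$$
We have $v\le\operatorname{artanh}v\le\frac43v$ for $0\le v\le\frac12$. Hence $0\le\psi(u)\le\frac43\min(1,\sqrt u)$, and $\psi(u)\ge\frac12\sqrt u$ for $u\le1$. By concavity in $B\in[-1,1]$, and because $\log(1+u+u^2)\ge\min(1,u)$,
$$\log(1+B\sqrt u+u)\ge\tfrac12\log(1+u+u^2)+B\psi(u)\ge\tfrac12\min(1,u)+B\psi(u).$$

Let $U^n$ be the right-hand side at $(u^n,B^n)$. Since $0\le EB^n\le1$ and $B^n$ is independent of $u^n$,
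$$EU^n\ge\tfrac12(EB^n)E\min(1,\sqrt{u^n}),\qquad E(U^n)^2\le4E\min(1,u^n)\le8EU^n.$$
Thus $M=\sum_nEU^n\ge\Psi/2$, and the variance of $\sum_nU^n$ is at most $8M$. By Chebyshev's inequality,
$$P(\ell\le\tfrac14\Psi-x)\le P\Big(\sum_nU^n\le\tfrac12M-x\Big)\le\frac{8M}{(M/2+x)^2}\le\frac4x.$$
The argument is the same for a subset of the sequences. \qed

\section{Proof of Theorem \ref{thm2}}

As in \cite{HHCC}, we place the change in one of many disjoint intervals, against a least favorable baseline. To bound the likelihood ratio we apply the following inequality twice. It is familiar from channel resolvability, cf.\ Hayashi \cite{Hay11}.

\begin{lem}\label{lem1}
Let $\Lambda_1,\ldots,\Lambda_K$ be i.i.d.\ and nonnegative with mean $1$, and let $\bar\Lambda$ be their average. For $0<\alpha\le1$,
$$E\bar\Lambda^{1+\alpha}\le1+K^{-\alpha}E\Lambda_1^{1+\alpha}.$$
\end{lem}

{\sc Proof}. By symmetry and the subadditivity of $x^\alpha$,
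$$E\bar\Lambda^{1+\alpha}=E(\Lambda_1\bar\Lambda^\alpha)\le K^{-\alpha}E\Lambda_1^{1+\alpha}+E\Big(K^{-1}\sum_{l\ge2}\Lambda_l\Big)^\alpha.$$
The last term is at most 1 by Jensen's inequality. \qed

\medskip
{\sc Proof of Theorem} \ref{thm2}. By (\ref{ab}), $a-b\to\infty$. Fix $\omega_0\in(1,2]$ such that $(1-\epsilon)R_{\omega_0}<(1-\frac\epsilon2)R_1$. Let $\omega$, which depends on $T$, maximize $(a-\frac b{\omega-1})/R_\omega$ over $[\omega_0,2]$. Put $\alpha=\omega-1$ and $A=a-b/\alpha$. Comparison with order 2 gives $A\ge(a-b)R_1/R_2\to\infty$.

At orders below $\omega_0$ the numerator in (\ref{hstar}) is at most its value at $\omega_0$, and the denominator is at least $R_1$. Hence $h_*\le(R_{\omega_0}/R_1)(A/R_\omega)$, and so $hR_\omega<(1-\frac\epsilon2)A$. Choose $(F,G)\in\cC$ and $Q\in\cF$ such that $R=D_\omega(F\|Q)+D_\omega(G\|Q)$ satisfies
\begin{equation}\label{hR}
hR\le(1-\tfrac\epsilon2)A.
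\end{equation}
Then $F,G\ll Q$. Also $F\ne G$, because $R_1>0$.

Under $P_0$ let all observations have distribution $Q$. Form $K=\lfloor T/(2h)\rfloor\ge e^L/4$ disjoint time intervals of length $2h$, and $V$ disjoint groups of $M=\lfloor N/V\rfloor\ge N/(2V)$ sequences. Under $P_*$ select one interval, and one sequence from each group, uniformly and independently. The selected sequences have distribution $F$ on the first half of the selected interval and $G$ on the second half. All other observations have distribution $Q$. Each such configuration lies in $\Omega_1$.

Let $\Lambda_l^n$ be the likelihood ratio of $F^h\times G^h$ to $Q^{2h}$ on interval $l$ of sequence $n$. Under $P_0$ these are i.i.d., with mean 1 and $E_0(\Lambda_l^n)^\omega=e^{\alpha hR}$. Moreover
$$\frac{dP_*}{dP_0}=\frac1K\sum_{l=1}^K\ \prod_{\rm groups}\Big(\frac1M\sum_{n\in\rm group}\Lambda_l^n\Big).$$
Two applications of Lemma \ref{lem1} give
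$$E_0(dP_*/dP_0)^\omega-1\le K^{-\alpha}(1+M^{-\alpha}e^{\alpha hR})^V.$$
Let $v=L/V$, so that $e^{-b}=\min(1,v)$. By (\ref{hR}),
$$M^{-\alpha}e^{\alpha hR}\le\delta e^{\alpha v}\min(1,v),\quad\mbox{where }\delta=2e^{-(\omega_0-1)\epsilon A/2}\to0.$$
Therefore
\begin{equation}\label{mom}
E_0(dP_*/dP_0)^\omega-1\le4\big[e^{-\alpha v}+\delta\min(1,v)\big]^V.
\end{equation}

Along a subsequence with $V$ bounded we have $v\to\infty$, and the bracket tends to 0. Along a subsequence with $V\to\infty$ we use $e^{-\alpha v}\le1-\frac\alpha2\min(1,v)$. It shows that the right-hand side of (\ref{mom}) is at most $4\exp(-(\frac\alpha2-\delta)\min(V,L))\to0$.

Since $\alpha\ge\omega_0-1$, it follows that $D(P_*\|P_0)\le D_\omega(P_*\|P_0)\to0$. By Pinsker's inequality the total variation distance between $P_*$ and $P_0$ tends to 0. The risk of any algorithm is at least 1 minus this distance, and the algorithm that never declares a change has risk 1. \qed

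\section{Proof of Theorem \ref{thm3}}

{\sc Proof of Theorem} \ref{thm3}(a). For $\bF\in\Omega_0$, Theorem \ref{thm1}(a) applies to every window. The Type I error probability is thus at most
$$\sum_{i,j}e^{i/j}\,e^{-c-i/j}(ij)^{-2}\le(\pi^2/6)^2e^{-c}\le3e^{-c}.$$
\qed

\medskip
For part (b) we first select a window. Let $\bF\in\Omega_1$, with $\tau$ as in the definition of $\Omega_1$. Let $\Gamma$ be a set of exactly $V$ sequences whose changes at $\tau$ lie in $\cC$. Note that $h\to\infty$, because $R_1$ is bounded.

Fix $j$, and let $i$ be the least integer with $d_{ij}\le h/(j+3)$. For large $T$ we have $2\le i\le j\log T$ and
$$e^{-1/j}\big(\tfrac h{j+3}-1\big)<Te^{-i/j}\le d_{ij}\le\tfrac h{j+3}.$$
Since $e^{-1/j}\frac j{j+3}>1-\frac4j$, it follows that for large $T$,
\begin{equation}\label{wh}
(1-\tfrac4j)h\le w\le h,\qquad i/j=L+O(1).
\end{equation}
Take the window of type $(i,j)$ whose block 0 contains $\tau$. Its negative blocks lie in $(\tau-h,\tau]$ and its positive blocks in $(\tau,\tau+h]$. So (\ref{EB}) holds for every sequence. Let
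$$\kappa=wR_1\to\infty,\qquad s_\omega=\frac{\omega-1}\omega,\qquad J(z)=\max_{1\le\omega\le2}s_\omega(z-wR_\omega).$$
The function $J$ has the form of a strong converse exponent, cf.\ \cite{Csi95}. The next lemma, proved at the end of this appendix, describes the sequences in $\Gamma$.

\begin{lem}\label{lem2}
Let $\eta>0$. For each sufficiently large fixed $j$ there is $\delta_j>0$ such that the following hold, uniformly over $\bF\in\Omega_1$ and $n\in\Gamma$.

{\rm (a)} $P(\log W^n\ge(1-\eta)\kappa)\to1$.

{\rm (b)} For large $T$ and all real $z$, $E\min(1,\sqrt{W^ne^{-z}})\ge\exp(-J(z)-\eta\kappa)$.

{\rm (c)} For large $T$, $EB^n\ge\delta_j$.
\end{lem}

{\sc Proof of Theorem} \ref{thm3}(b). Let $\epsilon'=\epsilon/(2+\epsilon)$. For $j$ large, (\ref{wh}) gives $w\ge(1+\frac\epsilon2)h_*$, that is $(1-\epsilon')w\ge h_*$. Since $R_\omega\ge R_1$,
\begin{equation}\label{gap}
wR_\omega\ge a-\tfrac b{\omega-1}+\epsilon'\kappa\quad\mbox{for }1<\omega\le2.
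\end{equation}
We have $u^n=W^ne^{-z}$, where by (\ref{wh}),
\begin{equation}\label{z}
z=\log(N/\lambda)=\log(N/L)+O(1)\le a-L/V+b+O(1).
\end{equation}
The window is flagged if $\ell$ is at least
\begin{equation}\label{thr}
\lambda+i/j+2\log(ij)+c=(1+\tfrac1j+o(1))L.
\end{equation}
Every subsequence has a further subsequence on which one of the two cases below holds. In each case we choose $\eta$, then fix $j$ large, then let $T\to\infty$. The algorithm eventually includes this $j$, because $j_T\to\infty$.

\medskip
{\bf Case 1}: $b=o(hR_1)$. Take $\eta=\epsilon'/3$ and $j>2/\epsilon'$. Applying (\ref{gap}) at fixed orders $\omega$ arbitrarily close to 1 gives $a\le(1-\epsilon'+o(1))\kappa$. In particular $V\kappa\ge Va\ge L$ for large $T$.

By Lemma \ref{lem2}(a), Markov's inequality and (\ref{z}), a fraction $1-o_p(1)$ of the sequences in $\Gamma$ satisfy
$$\log u^n\ge(1-\eta)\kappa-z\ge L/V+\epsilon'\kappa/2.$$
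Each term of (\ref{score}) is at least $\log^+u^n-\log\frac43$. Since $\kappa\to\infty$, the sum over $\Gamma$ is at least
$$(1-o_p(1))(L+\epsilon'V\kappa/2)\ge(1+\epsilon'/2-o_p(1))L.$$
By Theorem \ref{thm1}(b), the sum over the other sequences exceeds $-\sqrt L$ with probability at least $1-4/\sqrt L$. Hence $\ell$ exceeds (\ref{thr}) with probability tending to 1.

\medskip
{\bf Case 2}: $b\ge\gamma hR_1$ for a constant $\gamma>0$. Then $b=\log(V/L)$ and $b\ge\gamma\kappa$. Let $C=3+R_2/(\gamma R_1)$, which depends on neither $T$ nor $j$. By (\ref{z}), and by (\ref{gap}) at $\omega=2$, we have $z\le Cb$ for large $T$.

If $s_\omega\le\frac1{2C}$, then $s_\omega(z-wR_\omega)\le b/2\le b-\gamma\kappa/2$. If $s_\omega>\frac1{2C}$, then by (\ref{gap}) and (\ref{z}),
$$s_\omega(z-wR_\omega)\le s_\omega\big(\tfrac{\omega b}{\omega-1}-\epsilon'\kappa+O(1)\big)\le b-\tfrac{\epsilon'\kappa}{2C}+O(1).$$
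Take $\eta=\min(\frac\gamma4,\frac{\epsilon'}{6C})$. Then $J(z)\le b-2\eta\kappa$ for large $T$. By Lemma \ref{lem2}(b) and (c),
$$\Psi\ge V\delta_je^{-b+\eta\kappa}=\delta_je^{\eta\kappa}L.$$
By Theorem \ref{thm1}(b) with $x=L$, we have $\ell\ge(\frac14\delta_je^{\eta\kappa}-1)L$ with probability at least $1-4/L$. This exceeds (\ref{thr}) for large $T$. \qed

\medskip
{\sc Proof of Lemma} \ref{lem2}. We drop the superscript $n$. For (b) it suffices to find a continuous function $x(\omega)$ on $[1,2]$ such that
\begin{equation}\label{path}
P(\log W\ge x(\omega))\ge\exp\big(-s_\omega[x(\omega)-wR_\omega]-\eta\kappa\big),\quad1\le\omega\le2.
\end{equation}
Indeed, if $z\le x(1)$, use $\omega=1$ and $J(z)\ge0$. If $x(1)<z<x(2)$, use an $\omega$ with $x(\omega)=z$. If $z\ge x(2)$, the expectation in (b) is at least
$$e^{(x(2)-z)/2}P(\log W\ge x(2))\ge\exp(-\tfrac12(z-wR_2)-\eta\kappa).$$
It also suffices to prove (\ref{path}) conditionally on the reference sample, with $x$ depending on that sample.

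We use one identity in both the general and Poisson models. Given probability mass functions $F$, $G$ and $Q>0$, let $F_\omega\propto F^\omega Q^{1-\omega}$ and $G_\omega\propto G^\omega Q^{1-\omega}$, and put
$$x_0(\omega)=D(F_\omega\|Q)+D(G_\omega\|Q),\qquad y_0(\omega)=D(F_\omega\|F)+D(G_\omega\|G).$$
On the support of $F$ we have $\omega\log(F_\omega/F)=(\omega-1)[\log(F_\omega/Q)-D_\omega(F\|Q)]$, and likewise for $G$. Taking expectations under $F_\omega$ and $G_\omega$ gives
\begin{equation}\label{tilt}
y_0(\omega)=s_\omega[x_0(\omega)-D_\omega(F\|Q)-D_\omega(G\|Q)].
\end{equation}

\medskip
{\bf General model}. Let $U_j$ be uniform on the $k$ rounding points. For $Q\in\cF$ let $\bar Q^{[j]}=(jQ^{[j]}+U_j)/(j+1)$. Each of its $k$ probabilities is at least $1/(k(j+1))$.

\smallskip
\emph{Step 1: rounding loses little.} We claim that for all large $j$,
\begin{equation}\label{round}
D_\omega(F^{[j]}\|\bar Q^{[j]})+D_\omega(G^{[j]}\|\bar Q^{[j]})\ge R_\omega-\tfrac12\eta R_1
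\end{equation}
for all $(F,G)\in\cC$, $Q\in\cF$ and $\omega\in[1,2]$. Otherwise there are counterexamples $(\omega_j,F_j,G_j,Q_j)$ along a sequence $j\to\infty$. By compactness we may assume that they converge to $(\omega,F,G,Q)\in[1,2]\times\cC\times\overline\cF$. Rounding moves points by at most $1/j$, so $F_j^{[j]}\to F$, $G_j^{[j]}\to G$ and $\bar Q_j^{[j]}\to Q$ weakly. Joint lower semicontinuity and the continuity of $R_\omega$ give $D_\omega(F\|Q)+D_\omega(G\|Q)\le R_\omega-\frac12\eta R_1$. This contradicts (G).

Similarly $\delta_j=\frac12\inf_{(F,G)\in\cC}\|F^{[j]}-G^{[j]}\|^2$ is positive for all large $j$. Otherwise, along a sequence $j\to\infty$, there are pairs in $\cC$ whose rounded versions are within $1/j$ in total variation. A limit of these pairs has the form $(F,F)\in\cC$, contradicting $R_1>0$. By (\ref{EB}) this proves (c).

Fix $j$ so large that both conclusions hold and $3/j\le\frac12\eta R_1$.

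\smallskip
\emph{Step 2: the reference sample fixes the baseline.} Condition on $\wht H$, and let $\delta=1/(2jk)$. Call $Q\in\cF$ \emph{close} if each of the $k$ probabilities of $Q^{[j]}$ is within $\delta$ of that of $\wht H$. Let $Q_0$ be a close member of $\cF$ if there is one, and any member otherwise. Put $\bar Q=\bar Q_0^{[j]}$. We claim that for large $T$, whatever the data,
\begin{equation}\label{Slow}
S\ge w[D(\wht F\|\bar Q)+D(\wht G\|\bar Q)-2/j].
\end{equation}
If $Q$ is close, then $Q^{[j]}\le Q_0^{[j]}+2\delta=(1+\frac1j)\bar Q$ at each point, so $D(\cdot\|Q^{[j]})\ge D(\cdot\|\bar Q)-\frac1j$. If $Q$ is not close, then $mD(\wht H\|Q^{[j]})\ge2m\delta^2$ by Pinsker's inequality. Since $w\to\infty$ and $T/h\to\infty$, we have $m/w\to\infty$. So $2m\delta^2$ eventually exceeds $2w\log(k(j+1))$, which bounds the right-hand side of (\ref{Slow}). This proves the claim.

\smallskip
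\emph{Step 3: change of measure.} Let the sequence change from $F$ to $G$. Define $F_\omega$, $G_\omega$, $x_0$ and $y_0$ from the triple $(F^{[j]},G^{[j]},\bar Q)$. Let $x(\omega)=wx_0(\omega)-\frac12\eta\kappa$, which is continuous in $\omega$. Under $\widetilde P$ let the rounded left and right samples be drawn from $F_\omega$ and $G_\omega$.

The normalizing constant of $F_\omega$ is at least 1, so $F_\omega/F^{[j]}\le k(j+1)$. The second moment of $\log(F_\omega/F^{[j]})$ under $F_\omega$ is therefore at most $\sup_{0<v\le k(j+1)}v\log^2v$. The same holds for $G_\omega$.

Let $\mathcal E$ be the event that $\log(d\widetilde P/dP)\le wy_0(\omega)+w^{2/3}$ and that $\wht F$ and $\wht G$ are within $w^{-1/3}$ of $F_\omega$ and $G_\omega$. By Chebyshev's inequality $\widetilde P(\mathcal E)\to1$, uniformly in $F$, $G$, $\bar Q$ and $\omega$. The divergence $D$ is uniformly continuous on the set where its second argument is at least $1/(k(j+1))$ at each point. So by (\ref{Slow}), on $\mathcal E$ and for large $T$,
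$$\log W\ge w[x_0(\omega)-2/j-o(1)]\ge x(\omega).$$
Hence, conditionally on $\wht H$,
$$P(\log W\ge x(\omega))\ge\tfrac12\exp(-wy_0(\omega)-w^{2/3}).$$
By (\ref{tilt}), (\ref{round}) and $s_\omega\le\frac12$,
$$wy_0(\omega)\le s_\omega[x(\omega)-wR_\omega]+\tfrac12\eta\kappa.$$
Since $w^{2/3}=o(\kappa)$, this proves (\ref{path}). At $\omega=1$ we have $\widetilde P=P$, and $x(1)\ge(1-\eta)\kappa$ by (\ref{round}). This proves (a).

\medskip
{\bf Normal model}. Here $Z$ has variance 1 and $|EZ|\ge\sqrt{2\kappa}$. Thus $|Z|\ge\sqrt{2\kappa}-O_p(1)$, which gives (a). Uniformly in $\omega$, the event $|Z|\ge\omega\sqrt{2\kappa}$ has probability at least
$$\Phi(-(\omega-1)\sqrt{2\kappa})=\exp(-(\omega-1)^2\kappa+O(\log\kappa)),$$
and on this event $\log W\ge\omega^2\kappa-O(\log\kappa)$. Since $wR_\omega=\omega\kappa$, (\ref{path}) holds with $x(\omega)=(\omega^2-\eta)\kappa$. Finally $|E\xi_1|\ge2\Phi(\sqrt{2\kappa/j})-1\to1$, which gives (c).

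\medskip
{\bf Poisson model}. By symmetry assume that the left and right means satisfy $\mu_2\ge r\mu_1$. By (\ref{RP}), $\kappa$ is a constant multiple of $w\mu_0$, so $d\mu_2\to\infty$. The difference of the block sums has mean at least $(1-r^{-1})d\mu_2$ and variance at most $2d\mu_2$. Chebyshev's inequality gives $|E\xi_1|\to1$, and (c) follows.

Let
$$I(y_1,y_2)=y_1\log\tfrac{2y_1}{y_1+y_2}+y_2\log\tfrac{2y_2}{y_1+y_2}.$$
The bound on empirical distributions quoted in Section 3 gives $2^{-Y}\binom Y{Y_1}\le e^{-I(Y_1,Y_2)}$. Hence $\log W\ge I(Y_1,Y_2)-\log(Y+1)$. The function $I$ is continuous and homogeneous of degree one, and $I(\cdot,1)$ is bounded away from 0 on $[0,r^{-1}]$. Since $(Y_1,Y_2)/(w\mu_2)=(\mu_1/\mu_2,1)+o_p(1)$,
\begin{equation}\label{typ}
\log W\ge(1-o_p(1))\,wI(\mu_1,\mu_2)
\end{equation}
uniformly in the means. Now $I(\mu_1,\mu_2)$ is the sum in (\ref{R}) for $\omega=1$ and $Q={\rm Poisson}(\frac{\mu_1+\mu_2}2)$. It is therefore at least $R_1$, and (a) follows.

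If $I(\mu_1,\mu_2)\ge2R_2$, then (\ref{typ}) gives (\ref{path}) with $x(\omega)\equiv wR_2$. Otherwise $\mu_2/\mu_0$ is bounded by a constant depending only on $r$. For each $\omega$ apply (\ref{tilt}) with $Q={\rm Poisson}(\nu)$, where $\nu^\omega=\frac12(\mu_1^\omega+\mu_2^\omega)$. The tilted distributions are Poisson with means $\mu_l'=\mu_l^\omega\nu^{1-\omega}$, $l=1,2$, and $\mu_1'+\mu_2'=2\nu$. Hence
$$x_0(\omega)=I(\mu_1',\mu_2'),\qquad y_0(\omega)\le s_\omega[x_0(\omega)-R_\omega].$$
The ratios $\mu_l/\mu_0$ and $\mu_l'/\mu_0$ stay in a compact subset of $(0,\infty)$. By Stirling's formula, uniformly in $\omega$, the event that $Y_l=\lfloor w\mu_l'\rfloor$ for $l=1,2$ has probability $\exp(-wy_0(\omega)+O(\log\kappa))$. On this event $\log W\ge wx_0(\omega)-O(\log\kappa)$. So (\ref{path}) holds with the continuous function $x(\omega)=wx_0(\omega)-\eta\kappa$. \qed

\section{Proof of Proposition \ref{prop1}}

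We first show that allowing $Q\in\overline\cF$ does not lower (\ref{R}). In case (a), moving the mass of $Q$ at infinity to a finite point does not increase either divergence. In case (c) the closure adds only the point mass at infinity, for which the divergences are infinite.

In case (b) let $\Theta$ be the parameter space, and suppose that $Q_{\theta_l}\to Q\notin\cF$. Then $\theta_l$ has no limit point in $\Theta$. If a subsequence converges to a boundary point of $\Theta$, then the normalizing constants tend to infinity by Fatou's lemma, and $Q$ is the point mass at infinity. Otherwise we may assume that $\|\theta_l\|\to\infty$ and $\theta_l/\|\theta_l\|\to v$. By minimality there are support points $x$ and $x'$ with $\langle v,x\rangle<\langle v,x'\rangle$. For small open balls $O$ and $O'$ around them, $Q_{\theta_l}(O)/Q_{\theta_l}(O')\to0$. Thus $Q(O)=0$, while $F(O)>0$ for all $F\in\cF$. In both situations the divergences are infinite.

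Hence $R_\omega$ is the minimum of a jointly lower semicontinuous function over the compact set $\cC\times\overline\cF$. It follows that $R_\omega$ is lower semicontinuous, and that $R_1>0$ because $F\ne G$ on $\cC$. As $R_\omega$ is nondecreasing, it is left-continuous.

For right-continuity it suffices to approach the infimum in (\ref{R}) by triples whose divergences are finite at some larger order. In case (a) replace $Q$ by $(1-\delta)Q+\delta\frac{F+G}2$. This raises each divergence by at most $-\log(1-\delta)$ and makes the likelihood ratios bounded. In case (c) all likelihood ratios are bounded. These facts also give $R_2<\infty$ in (a) and (c). In case (b), $D_\omega(Q_\theta\|Q_{\theta'})$ is finite exactly when $\omega\theta+(1-\omega)\theta'\in\Theta$, which is an open condition on $\omega$. \qed

\end{document}
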